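# Robustness of Instrumental Variable Tests in Linear Models: Sharp Rates from Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several candidate instrumental variables (IVs) give nearly the same estimate of a total effect. How likely is it that they agree on a wrong value? We study Gaussian linear models with an unknown acyclic graph, in which candidates and covariates precede the treatment and unobserved variables have no parents. Parameters are bounded, and those outside the response equation are drawn independently from bounded densities. No candidate is assumed valid.

Let $K$ join the pairs of candidates that are tested to be uncorrelated given the covariates, and let $\chi$ be its chromatic number. Assume that the covariates are exogenous, or that $\chi$ equals the clique number of $K$, as it does in the test of Kuroki and Cai (2005). On compact sets of nondegenerate covariance matrices, the bias exceeds $L$ times the misfit with probability $O(L^{-(\chi-1)})$, uniformly in the graph and in the number of confounders. For $\chi\ge2$ this yields confidence intervals with parameter-averaged coverage $1-\alpha$, whose length is of order $\alpha^{-1/(\chi-1)}n^{-1/2}$ when the tested constraints hold. These orders are optimal when the candidates form independent blocks, and for every $K$ when the correlations are weak.

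## 1 INTRODUCTION

The instrumental variable (IV) method estimates the total effect $\tau$ of a treatment $X$ on a response $Y$ in the presence of unobserved confounders. Since its conditions involve those confounders, it is usually checked indirectly, by asking whether several candidates give the same answer (Sargan, 1958). Kuroki and Cai (2005) developed such a test for conditional IVs (Brito and Pearl, 2002) which are mutually independent given the covariates.

Their test is a necessary condition. They left open what it implies for the robustness of the resulting causal claim, a problem raised by Pearl (2004). Pearl measures robustness by counting the distinct estimands that minimal sets of assumptions provide. This suggests that $k$ agreeing instruments corroborate a claim $k-1$ times. However, a single confounder of all the candidates, $X$ and $Y$ makes every candidate agree on the same wrong value.

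Much of the later work assumes that some candidates are valid: a majority (Kang et al., 2016), a plurality (Guo et al., 2018) or a given number (Kang et al., 2022). Another approach assumes that instrument strengths are uncorrelated with direct effects (Kolesár et al., 2015), which a shared confounder can violate. Closest to our problem, Chu et al. (2001) used continuous priors to infer validity from the exact agreement of two semi-instruments, and Silva and Shimizu (2017) described choke points which defeat tetrad tests. Both arguments concern exact constraints.

With finite samples, faithfulness alone gives no uniform guarantee (Robins et al., 2003). Relaxations have been proposed by Silva and Evans (2016) and Bucur et al. (2017). We adopt from Uhler et al. (2013) the idea of measuring the set of misleading parameters.

This paper bounds the probability of a misleading agreement, uniformly over graphs. We assume a linear model with parentless unobserved variables and random parameters, as defined in Section 2, and nondegenerate covariances. Let $K$ join the pairs of candidates whose conditional covariance is tested to be zero.

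1. If the covariates are exogenous or absent, the ratio of bias to misfit has a tail of order at most $L^{-(\chi-1)}$, where $\chi$ is the chromatic number of $K$.
2. With arbitrary pretreatment covariates, the same holds with the clique number in place of $\chi$. For the design of Kuroki and Cai both numbers equal $k$.
3. When the exponent is positive, these bounds give root-$n$ confidence intervals whose coverage, averaged over the parameters, requires no valid instrument.
4. No procedure has an exponent larger than $\chi-1$ for independent blocks of candidates, or for any $K$ when correlations are weak.

Thus, in this class, the guarantee comes from the independencies among the instruments. The main difficulty is that the true graph need not imply these independencies, and one cancellation of paths can create many zero covariances at once. We prove that each cancellation saves at most one color when the covariates are exogenous, and at most one vertex of a clique in general.

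Section 2 describes the models. Section 3 defines the test and counts the coincidences needed to deceive it. Section 4 derives the probability bounds and their converse. Examples follow in Section 5, and open questions in Section 6.

## 2 PRELIMINARIES

### 2.1 GRAPHS

The observed variables are covariates $W$, candidates $Z=\{Z_1,\dots,Z_k\}$, $X$ and $Y$. A *causal graph* is a directed acyclic graph on these variables and finitely many unobserved ones, such that

1. $Y$ has no children, and $X$ has no child other than possibly $Y$;
2. unobserved variables have no parents.

Candidates may therefore cause $Y$, the covariates and one another, and any observed variables may be confounded. The covariates are *exogenous* if every parent of a covariate is a covariate. This includes the case $W=\emptyset$.

Throughout, $K$ is an undirected graph on $\{1,\dots,k\}$, and $ij\in K$ means that $i$ and $j$ are joined. A set is *stable* if it contains no joined pair. The chromatic number $\chi=\chi(K)$ is the least number of stable sets covering all vertices. The clique number $\mathrm{cl}(K)\le\chi(K)$ is the largest size of a pairwise joined set. The subgraph induced on $S$ is $K[S]$.

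### 2.2 LINEAR STRUCTURAL EQUATION MODEL

Each variable $v$ satisfies

$$v=\sum_{p\in \mathrm{pa}(v)}\lambda_{vp}\,p+\epsilon_v, \tag{1}$$

with independent disturbances $\epsilon_v\sim N(0,\omega_v)$ and $\omega_v>0$. Unobserved variables have variance one, and their path coefficients are called *loadings*. The total effect is $\tau=\lambda_{yx}$, taken to be zero if the arrow is absent.

For a positive definite covariance matrix $\Sigma$ of the observed variables, write

$$\Psi=\Sigma_{zz\cdot w},\qquad a=\Sigma_{zx\cdot w},\qquad b=\Sigma_{zy\cdot w}$$

for the conditional covariances given $W$.

**DEFINITION 1 (RANDOM MODEL)**
A random model with bound $B\ge1$ consists of a causal graph and parameters such that

1. all path coefficients lie in $[-B,B]$ and all disturbance variances lie in $[1/B,B]$;
2. the parameters in the equation of $Y$ are arbitrary constants;
3. the parameters in the equations of $W$, $Z$ and $X$ are independent random variables with densities at most $B$. □

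No prior is placed on the graph. Direct effects of candidates on $Y$ may be arbitrarily small. Probabilities below refer to the random parameters and, when there is a sample, to the sample drawn given those parameters.

## 3 TETRAD DIFFERENCES AND COINCIDENCES

### 3.1 THE TEST

If every candidate is a conditional IV given $W$, then $b=\tau a$, so all tetrad differences $a_ib_j-a_jb_i$ vanish. For $a\ne0$, define the IV estimand and the misfit by

$$t(\Sigma)=\frac{a'b}{a'a},\qquad 
\Delta(\Sigma)=\max\Big\{\|b-ta\|,\ \max_{ij\in K}|\Psi_{ij}|\Big\}. \tag{2}$$

Let $\mathcal V$ be the set of $\Sigma$ with $a\ne0$ and $\Delta=0$. If $K$ has no edges, this is Sargan's hypothesis. If $K$ is complete, these are the constraints from which Kuroki and Cai derive their criterion.

**DEFINITION 2 (REGULARITY)**
A matrix $\Sigma\in\mathcal V$ is regular if

1. $\Psi_{ij}\ne0$ whenever $ij\notin K$;
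2. for all $R,P\subset\{1,\dots,k\}$ with $|P|<|R|$, the subvector $a_R$ is not in the column space of $\Psi_{RP}$.

A compact set $\mathcal D$ of positive definite matrices is admissible if $a\ne0$ on $\mathcal D$ and $\mathcal D$ does not meet the closure of the set of non-regular points of $\mathcal V$. □

For fixed $\Psi$, condition 2 excludes finitely many proper subspaces. The non-regular points are therefore a semialgebraic null set in $\mathcal V$, and their closure is also null. Hence almost every point of $\mathcal V$ has an admissible neighborhood. For complete $K$, regularity means only that no entry of $a$ is zero.

Fix a causal graph. Let $\varphi$ collect the parameters in the equations of $W\cup Z$, and let $\xi$ collect the path coefficients into $X$. In this section they are not random, and path coefficients may be zero. For $v\neq X,Y$, put

$$\gamma_v=\mathrm{Cov}(Z,v\mid W)\in\mathbb R^k .$$

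Then $a=\Gamma\xi$, where $\Gamma=\Gamma(\varphi)$ has the columns $\gamma_p$, $p\in\mathrm{pa}(X)$. Define

$$r=\operatorname{rank}\Gamma,\qquad 
\rho=\operatorname{rank}\frac{\partial(\Psi_{ij})_{ij\in K}}{\partial\varphi}. \tag{3}$$

Section 4 will show that a false agreement requires $r-1$ coincidences in $\xi$, while the zero covariances require $\rho$ coincidences in $\varphi$. We therefore need a lower bound on $r+\rho$.

Among the unobserved parents of $X$, choose $u_1,\dots,u_m$ whose vectors $\gamma_u$ form a basis for the span of all such vectors. Let $S$ be the union of their supports.

### 3.2 GENERAL COVARIATES

Delete $X$ and $Y$, and write the remaining equations as $Av=\epsilon$, with $\Omega=\mathrm{Cov}(\epsilon)$. Let $A_0$ consist of the columns of $A$ outside $W$. Given $W$, the other variables have concentration matrix $A_0'\Omega^{-1}A_0$.

Define $\beta_v\in\mathbb R^k$ by

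$$\omega_v\beta_v=\gamma_v-\sum_{p\in\mathrm{pa}(v)}\lambda_{vp}\gamma_p . \tag{4}$$

Note that $\gamma_v=0$ for $v\in W$. Multiplying the concentration matrix by the $Z$ columns of its inverse gives

$$\beta_v-\sum_{c\in\mathrm{ch}(v)}\lambda_{cv}\beta_c=
\begin{cases}e_j,& v=Z_j,\\ 0,& v\text{ unobserved},\end{cases} \tag{5}$$

where $e_j$ is the $j$th unit vector. Write $x\odot y=xy'+yx'$. Differentiation of the inverse gives

$$\frac{\partial\Psi}{\partial\lambda_{cp}}=\gamma_p\odot\beta_c,\qquad
\frac{\partial\Psi}{\partial\omega_v}=\beta_v\beta_v'. \tag{6}$$

Let $T$ be the span of the partial derivatives of $\Psi$ with respect to $\varphi$. Call $\gamma_p$ and $\beta_c$ *linked* if $p=c$ or $p\to c$. Every linked pair satisfies $\gamma_p\odot\beta_c\in T$. For $p\to c$ this is (6). For $p=c$ it follows from (4) and (6) if the vertex is observed, and from (5) and (6) if it is unobserved.

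**LEMMA 1**
If $\Psi_{ij}=0$ for all $ij\in K$, then $\mathrm{cl}(K[S])\le m+\rho$. □

**PROOF OF LEMMA 1**
For a clique $J$, let $\rho(J)\le\rho$ be the dimension of the restriction of $T$ to the off-diagonal entries in $J\times J$. We prove the following by induction on $|J|$, the empty case being trivial:

> There is $F\subset J$ with $|F|\le\rho(J)$ such that every $\beta_v$ has at most one nonzero coordinate in $J\setminus F$.

Call a vector *pure* if it has exactly one nonzero coordinate in $J$, and *mixed* if it has more.

First, suppose that some linked pair consists of a mixed vector and a pure vector, the latter being nonzero at $j\in J$. Their product belongs to $T$ and has a nonzero off-diagonal entry in $J\times J$. It vanishes on $(J\setminus\{j\})^2$. Hence $\rho(J\setminus\{j\})\le\rho(J)-1$. Apply the induction hypothesis to $J\setminus\{j\}$, and add $j$ to the resulting $F$.

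Next, suppose that there is no such pair. Then any vector linked to a mixed vector is either mixed or zero on $J$. Fix $j\in J$. Let $\tilde\gamma_v=\gamma_v(j)$ if $\gamma_v$ is mixed and $\tilde\gamma_v=0$ otherwise, and define $\tilde\beta_v$ from $\beta_v$ in the same way.

If $\beta_v$ is mixed, (4) gives $(A\tilde\gamma)_v=\omega_v\tilde\beta_v$. If $\gamma_v$ is mixed, then $v\notin W$. Also $v\ne Z_j$, because $\Psi$ is diagonal on $J$ and so $\gamma_{Z_j}$ is pure. Hence (5) gives $(A'\tilde\beta)_v=0$. Therefore

$$\sum_v\omega_v\tilde\beta_v^2=\tilde\beta'A\tilde\gamma=\sum_v\tilde\gamma_v(A'\tilde\beta)_v=0 .$$

Thus $\tilde\beta=0$. Since this holds for every $j\in J$, no $\beta_v$ is mixed, and $F=\emptyset$ works.

Finally, take a largest clique $J\subset S$. By (4), $\gamma_u=\beta_u$ for unobserved $u$. The supports of $\gamma_{u_1},\dots,\gamma_{u_m}$ cover $J$, and each meets $J\setminus F$ at most once. Hence $|J|\le m+\rho$. Q.E.D.

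### 3.3 EXOGENOUS COVARIATES

With exogenous covariates, the causal order of the candidates produces a coloring.

**LEMMA 2**
Suppose that the covariates are exogenous, and that $\Psi_{ij}=0$ if and only if $ij\in K$. Then $\chi(K[S])\le m+\rho$. □

**PROOF OF LEMMA 2**
The unobserved variables and the disturbances of $Z$ are independent of $W$. Deleting $W$ therefore changes none of the conditional covariances, and we do so. Number the candidates in a causal order and identify $Z_j$ with $j$. For $i<j$,

$$\Psi_{ij}=\sum_{p\in\mathrm{pa}(j)}\lambda_{jp}\gamma_p(i). \tag{7}$$

Let $F$ be the set of $j$ for which there are $i<j$ and $p\in\mathrm{pa}(j)$ with $ij\in K$ and $\gamma_p(i)\ne0$. Choose one such pair $(i,p)$ for each $j\in F$.

The covariance (7) does not depend on the equations after $j$. The Jacobian of the chosen $\Psi_{ij}$ with respect to the chosen $\lambda_{jp}$ is thus triangular, with nonzero diagonal entries $\gamma_p(i)$. Hence $|F|\le\rho$.

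We define $|F|+m$ sets of candidates.

- For $f\in F$, let $D_f$ consist of $f$ and the candidates reached from $f$ by a directed path whose vertices after $f$ avoid $F$.
- For $u\in\{u_1,\dots,u_m\}$, let $D_u$ consist of the candidates reached from $u$ by a directed path whose vertices after $u$ lie in $\mathrm{supp}(\gamma_u)\setminus F$.

Each of these sets is stable. To see this, take $i<j$ in one set and use induction on $j$. We have $j\notin F$. Let $p$ precede $j$ on its defining path. If $p=u$, then $\gamma_p(i)\ne0$ by the definition of $D_u$. Otherwise $p$ belongs to the same set and $p<j$. By induction, $p=i$ or $pi\notin K$, so again $\gamma_p(i)=\Psi_{pi}\ne0$. Since $j\notin F$, it follows that $ij\notin K$.

The sets also cover $S$. Indeed, for unobserved $u$,

$$\gamma_u(j)=\lambda_{ju}+\sum_{p\in\mathrm{pa}(j)\cap Z}\lambda_{jp}\gamma_u(p),$$

with $\lambda_{ju}=0$ if the arrow is absent. If $\gamma_u(j)\ne0$, tracing backwards gives a directed path from $u$ to $j$ whose candidates lie in $\mathrm{supp}(\gamma_u)$. If this path avoids $F$, then $j\in D_u$. Otherwise $j\in D_f$ for its last vertex $f$ in $F$. Q.E.D.

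It remains to account for the observed parents of $X$.

**THEOREM 1**
Let $\Sigma\in\mathcal V$ be regular. Suppose that a causal graph and $\varphi$ satisfy $\Psi(\varphi)=\Psi(\Sigma)$, and that $a(\Sigma)$ lies in the column space of $\Gamma(\varphi)$. Then

$$r+\rho\ge\mathrm{cl}(K).$$

If the covariates are exogenous, then $r+\rho\ge\chi(K)$. □

**PROOF OF THEOREM 1**
Let $R$ be the complement of $S$, and let $P$ index the candidates which are parents of $X$. On the rows $R$, all columns of $\Gamma$ vanish except possibly those of $\Psi_{RP}$. Hence $a_R$ lies in the column space of $\Psi_{RP}$. Regularity, applied to a basis chosen among these columns, gives $\operatorname{rank}\Psi_{RP}=|R|$.

The $m$ independent columns $\gamma_{u_1},\dots,\gamma_{u_m}$ vanish on $R$, so $r\ge m+|R|$. Deleting $R$ from $K$ lowers its clique number and its chromatic number by at most $|R|$ each. Lemmas 1 and 2 complete the proof. Q.E.D.

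## 4 ROBUSTNESS OF THE IV METHOD

We treat two classes of random models with bound $B$ together:

- **Case I:** all such models, with $d=\mathrm{cl}(K)-1$.
- **Case II:** those with exogenous covariates, with $d=\chi(K)-1$.

### 4.1 BIAS AND MISFIT

A simple example indicates what to expect. Let the candidates be independent, standardized and unconfounded parents of $X$, with independent standard normal path coefficients. Let their direct effects on $Y$ be fixed and not all zero. By the classical spherical symmetry argument (Efron, 1969),

$$\sqrt{k-1}\,\|a\|\,(t-\tau)/\|b-ta\|$$

has Student's distribution with $k-1$ degrees of freedom. The next theorem gives a tail bound of this type when the graph is unknown.

**THEOREM 2**
Let $\mathcal D$ be admissible. In Case I or Case II there is a constant $C$, depending only on $K$, $\mathcal D$ and $B$, such that every model in the class satisfies

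$$\Pr\big(\Sigma\in\mathcal D,\ |t(\Sigma)-\tau|>L\,\Delta(\Sigma)\big)\le C L^{-d}\qquad\text{for all }L>0. \tag{8}$$

In particular, $C$ does not depend on the causal graph or on the number of unobserved variables. □

The proof uses two published facts.

**(F1)** If a random vector has independent coordinates with densities at most $B$, its orthogonal projection on any $j$-dimensional subspace has density at most $(C_0B)^j$. Here $C_0$ is an absolute constant (Rudelson and Vershynin, 2015, Theorem 1.1).

**(F2)** Write a $q\times(q+1)$ matrix of full rank as $H^{1/2}O$, where $H$ is its Gram matrix and $O$ has orthonormal rows. Lebesgue measure then becomes $c_q\,dH\,dO$, where $c_q$ is a constant and $dO$ is the uniform probability measure. This is the Wishart Jacobian in the case where the exponent of $\det H$ is zero (Muirhead, 1982, Theorem 2.1.14).

**PROOF OF THEOREM 2**
Taking $C\ge1$, we may assume that $\eta=1/L\le1$. Let $D=B+\max_{\mathcal D}|t|$.

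*Step 1: the equation of $X$.* Write $b=\tau a+g$, where $g=\mathrm{Cov}(Z,Y-\tau X\mid W)$. The vector $g$ does not depend on $\xi$. On the event in (8) we have $g\ne0$. If $\vartheta$ is the angle between $a$ and $g$, then

$$|t-\tau|\le\|g\|/\|a\|,\qquad \|b-ta\|=\|g\|\sin\vartheta .$$

The event therefore implies

$$\mathrm{dist}(\Gamma\xi,\mathbb Rg)=\|a\|\sin\vartheta\le\eta,\qquad \Delta(\Sigma)\le D\eta. \tag{9}$$

Condition on $\varphi$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\Gamma$. Let $\Pi$ be the projection orthogonal to $g$, and let $2\le j\le r$. By interlacing, $\Pi\Gamma$ has $j-1$ singular values of size at least $s_j$.

Thus (9) confines a fixed $(j-1)$-dimensional projection of $\xi$ to a ball of radius $\eta/s_j$. By (F1), the conditional probability of the event is at most

$$h_\eta(\varphi)=\min\Big\{1,\ \min_{2\le j\le r}(2C_0B\eta/s_j)^{j-1}\Big\}.$$

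*Step 2: the possible values of $\varphi$.* The sum of the squared loadings of an observed $v$ is at most the variance of $v-\sum\lambda_{vp}p$, where the sum is over observed parents. This is uniformly bounded when $\Sigma\in\mathcal D$. In particular, $\|\xi\|\le R_0$ for a constant $R_0$ depending only on $\mathcal D$ and $B$.

Let $\mathcal A_\eta$ be the set of $\varphi$ with the following two properties.

- Its variances and its coefficients between observed variables obey the bounds of Definition 1.
- There is $\Sigma\in\mathcal D$ whose $W\cup Z$ block is generated by $\varphi$, such that $\Delta(\Sigma)\le D\eta$ and $a(\Sigma)\in\{\Gamma(\varphi)x:\|x\|\le R_0\}$.

The probability in (8) is at most

$$E\big[\,1_{\mathcal A_\eta}(\varphi)\,h_\eta(\varphi)\big]. \tag{10}$$

For a fixed graph, the sets $\mathcal A_\eta$ are compact and decrease to $\mathcal A_0$ as $\eta\downarrow0$.

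*Step 3: reduction to finitely many graphs.* Group the unobserved variables according to their set $Q$ of children in $W\cup Z$ and to whether $X$ is a child. Groups with $Q=\emptyset$ do not affect (10) and can be dropped.

Each remaining group has a matrix $\Lambda$ of loadings on $Q$, with $q=|Q|$ rows. The covariance matrix of $W\cup Z$ depends on $\Lambda$ only through $\Lambda\Lambda'$. So does $\Gamma\Gamma'$. Indeed, each $\gamma_u$ is the image of the loading vector of $u$ under one linear map, determined by that covariance matrix and the coefficients between observed variables. The integrand in (10) depends on $\Gamma$ only through $\Gamma\Gamma'$, and hence on $\Lambda$ only through $\Lambda\Lambda'$.

For each group with more than $q+1$ members, replace $\Lambda$ by $(\Lambda\Lambda')^{1/2}O$, with $O$ independent and uniform as in (F2). The group now has $q+1$ members, and (10) is unchanged.

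The new vector $\varphi$, of dimension $N$ say, has density at most $B^N$. To verify this, condition on all but $q+1$ of the original columns in each replaced group. The remaining parameters have density at most $B^N$. Passing to the Gram matrix of the $q+1$ columns multiplies this bound by $c_q$. Adding the Gram matrix of the other columns is a translation, and removing the conditioning is an average, so neither raises the bound. Passing to $H^{1/2}O$ divides it by $c_q$ again.

Only finitely many graphs remain. It suffices to bound (10) for one of them, with Lebesgue measure in place of the law of $\varphi$.

*Step 4: counting.* Let $\varphi_0\in\mathcal A_0$, and evaluate $r$ and $\rho$ there. We have $r\ge1$ because $a\neq0$, and Theorem 1 gives $r+\rho\ge d+1$.

Take a small neighborhood of $\varphi_0$ on which $s_r$ is bounded below and on which $\rho$ of the functions $\Psi_{ij}$, $ij\in K$, form part of a smooth coordinate system. There $h_\eta=O(\eta^{r-1})$, and $\mathcal A_\eta$ has volume $O(\eta^\rho)$. The neighborhood contributes $O(\eta^{r+\rho-1})=O(\eta^d)$ to (10).

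Finitely many such neighborhoods cover $\mathcal A_0$. By compactness they cover $\mathcal A_\eta$ for all sufficiently small $\eta$. Increasing $C$ covers the other values of $\eta$. Q.E.D.

### 4.2 CONFIDENCE INTERVALS

Let $\hat\Sigma$ be the matrix of sample second moments of $n$ independent observations. Define

$$I_L=\Big\{s:\ |s-t(\hat\Sigma)|\le L\big(\Delta(\hat\Sigma)+n^{-1/2}\big)\Big\}$$

if $\hat\Sigma\in\mathcal D$, and $I_L=\mathbb R$ otherwise.

**THEOREM 3**
Under the assumptions of Theorem 2 there is a constant $C$, depending only on $K$, $\mathcal D$ and $B$, such that

$$\Pr(\tau\notin I_L)\le CL^{-d}$$

for every model in the class, every $n\ge1$ and every $L>0$. □

**PROOF OF THEOREM 3**
Put $M=\sqrt n\,\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|$, using the operator norm. By normality, $M$ is independent of the parameters, and each of its moments is bounded uniformly in $n$. Choose an admissible $\mathcal D'$ containing a neighborhood of $\mathcal D$. Both $t$ and $\Delta$ are Lipschitz on $\mathcal D'$.

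Suppose that $\tau\notin I_L$. Then $\hat\Sigma\in\mathcal D$ and $L<D\sqrt n$. Suppose also that $M\le cL$, for a sufficiently small constant $c$. Then $M/\sqrt n\le cD\le1/2$, so $\Sigma\preceq2\hat\Sigma$. Consequently $\|\hat\Sigma-\Sigma\|\le C_1M/\sqrt n$ and $\Sigma\in\mathcal D'$.

With $w=\Delta(\hat\Sigma)+n^{-1/2}$, it follows that

$$|t(\Sigma)-\tau|>(L-C_2M)w\ge Lw/2,\qquad \Delta(\Sigma)\le(1+C_2M)w .$$

Apply Theorem 2 to $\mathcal D'$, conditionally on $M$, to obtain

$$\Pr(\tau\notin I_L)\le\Pr(M>cL)+C_3L^{-d}\,E(2+2C_2M)^d .$$

Markov's inequality bounds the first term by a constant times $L^{-d}$. Q.E.D.

For $d\ge1$, the choice $L=(C/\alpha)^{1/d}$ gives coverage at least $1-\alpha$. At any $\Sigma\in\mathcal V$ interior to $\mathcal D$, we have $\Delta(\hat\Sigma)=O_P(n^{-1/2})$. The length is then $O_P(\alpha^{-1/d}n^{-1/2})$.

The choice $L=\delta\sqrt n/(1+s)$ bounds the probability of passing the test with a wrong answer:

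$$\Pr\Big(\hat\Sigma\in\mathcal D,\ \Delta(\hat\Sigma)\le\frac{s}{\sqrt n},\ |t(\hat\Sigma)-\tau|>\delta\Big)\le C\Big(\frac{1+s}{\delta\sqrt n}\Big)^{d}. \tag{11}$$

### 4.3 OPTIMALITY

A coloring of $K$ suggests a misleading graph: give each color class one confounder which also affects $X$ and $Y$. The tested covariances then vanish identically, and only $\chi$ ratios have to agree.

**THEOREM 4**
Let $\Sigma_0\in\mathcal V$. Assume either that

- (a) $K$ is complete multipartite, so that the candidates form independent blocks; or
- (b) all partial correlations given $W$ among $Z\cup\{X,Y\}$ are at most $1/(2k+2)$ in absolute value.

Let $\mathcal N$ be a neighborhood of $\Sigma_0$. There are constants $B$ and $c>0$, and a causal graph $G^*$ with exogenous covariates, such that the following hold for random models on $G^*$ with bound $B$.

1. One such model satisfies $\Pr(\Sigma\in\mathcal N,\ |t-\tau|>L\Delta)\ge cL^{-(\chi-1)}$ for all $L\ge1$.
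2. Let $1\le L\le c\sqrt n$. Let $I$ be any confidence set whose diameter is at most $L/\sqrt n$ with probability at least $1/2$ under every fixed $\Sigma\in\mathcal V\cap\mathcal N$. Then one such model satisfies $\Pr(\tau\notin I)\ge cL^{-(\chi-1)}$. □

**PROOF OF THEOREM 4**
*The graph.* Partition the candidates into stable sets $Q_1,\dots,Q_\chi$, and evaluate $\Psi$, $a$ and $t$ at $\Sigma_0$. For numbers $x_q>0$, let $v_q$ equal $a/x_q$ on $Q_q$ and zero elsewhere. Put $f_q=(v_q',x_q,tx_q)'$.

Subtract $\sum_qf_qf_q'$ from the conditional covariance matrix of $(Z,X,Y)$ given $W$. The remainder has zero entries between $Z$ and $\{X,Y\}$. We choose the $x_q$ so that

- its $\{X,Y\}$ block is positive definite;
- its $Z$ block is a positive diagonal matrix plus a sum of matrices $vv'$, each $v$ having stable support.

Under (a), the $Q_q$ are the blocks. Take $x_q^2$ slightly larger than $a_{Q_q}'\Psi_{Q_qQ_q}^{-1}a_{Q_q}$. Each block of candidates then has a positive definite remainder, which has the required form. The $\{X,Y\}$ block is close to the conditional covariance matrix given $Z\cup W$, and so is positive definite.

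Under (b), rescale to unit conditional variances. Put $\eta=1/(2k+2)$ and $x_q=\sqrt\eta/\max(1,|t|)$, so that all entries of $f_q$ have absolute value at most $\sqrt\eta$. The remaining $Z$ block vanishes on $K$. Its diagonal entries are at least $1-\eta$, and its other entries have absolute value at most $2\eta$. It is thus strictly diagonally dominant, and equals a positive diagonal matrix plus nonnegative multiples of $(e_i\pm e_j)(e_i\pm e_j)'$ with $ij\notin K$. The $\{X,Y\}$ block is positive definite because $1-k\eta>(k+1)\eta$.

Let $G^*$ have a complete acyclic graph on $W$ and arrows from $W$ to all other observed variables. Add one unobserved variable for each term $vv'$, pointing to the support of $v$. Add unobserved variables $U=(U_1,\dots,U_\chi)'$, with $U_q$ pointing to $Q_q$, $X$ and $Y$. Finally, add $X\to Y$ and an unobserved parent $U_0$ of $X$ and $Y$. The last two equations are

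$$X=\xi'U+\xi_0U_0+\mu'W+\epsilon_x,\qquad
Y=\tau X+\zeta'U+\zeta_0U_0+\nu'W+\epsilon_y .$$

The decomposition gives a base point which generates $\Sigma_0$. There $U_q$ has loadings $v_q$ on $Z$, and $\xi=x$, $\zeta=0$, $\tau=t$. The remaining $\{X,Y\}$ block is reproduced with positive disturbance variances by taking $\xi_0^2$ slightly below its first diagonal entry. In particular, $\xi_0\ne0$.

For all parameter values, $\Psi_{ij}=0$ on $K$. With $\Gamma$ now denoting the loadings of $U$ on $Z$,

$$a=\Gamma\xi,\qquad b=\tau a+\Gamma\zeta. \tag{12}$$

Draw the parameters outside the equation of $Y$ uniformly from a small fixed box around the base point, and choose $B$ accordingly.

*Part 1.* Fix the parameters of $Y$ at their base values, except that $\zeta=sx$ for a small $s>0$. Then $\Sigma\in\mathcal N$ throughout the box. Write $\xi=\kappa x+o$ with $o\perp x$, so that $\kappa$ is near one. By (12), $\Gamma\zeta=(s/\kappa)(a-\Gamma o)$. Hence

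$$\Delta\le\frac s\kappa\|\Gamma o\|,\qquad
|t-\tau|\ge\frac s\kappa\Big(1-\frac{\|\Gamma o\|}{\|a\|}\Big).$$

Therefore $|t-\tau|>L\Delta$ whenever $\|o\|\le c_1/L$, for a small constant $c_1$. This event has probability at least $cL^{-(\chi-1)}$.

*Part 2.* For small $h$, the following change of the equation of $Y$ leaves $\Sigma$ unchanged:

$$\tau\mapsto\tau+h,\quad \zeta\mapsto\zeta-h\xi,\quad \nu\mapsto\nu-h\mu,\quad
\zeta_0\mapsto\zeta_0-h(\xi_0^2+\omega_x)/\xi_0 ,$$

with $\omega_y$ adjusted to preserve the variance of $Y$. Call this map $\Phi_h$. Its Jacobian is triangular with unit diagonal, so it preserves volume. Near the base point, it moves each coordinate by at most $C_1|h|$.

Put $\delta=L/\sqrt n$. Draw the parameters of $Y$, independently of the others, uniformly from the cube of half-side $4C_1\delta$ around their base values. Since $\delta\le c$, this cube is as small as required.

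Let $\mathcal E$ be the event that these parameters lie in the concentric cube of half-side $2C_1\delta$ and that $\mathrm{dist}(\zeta,\mathbb R\xi)\le c_2/\sqrt n$. Here $c_2$ is a small constant. The permitted values of $\zeta$ contain a cylinder with length of order $\delta$ and radius of order $n^{-1/2}$. Thus

$$\Pr(\mathcal E)\ge c_3L^{-(\chi-1)} .$$

On $\mathcal E$, projecting $\zeta$ onto $\mathbb R\xi$ gives a matrix in $\mathcal V\cap\mathcal N$ at distance $O(c_2/\sqrt n)$ from $\Sigma$. The Kullback–Leibler divergence between the two laws of the sample is $O(c_2^2)$. By Pinsker's inequality, their total variation distance is at most $1/4$ for small $c_2$.

At each point of $\mathcal E$, the set $I$ therefore has diameter at most $\delta$ with probability at least $1/4$. In that event it misses $\tau$ or $\tau+2\delta$. The map $\Phi_{2\delta}$ sends $\mathcal E$ into the support of the uniform law, and preserves both volume and the distribution of the data. Consequently

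$$2\Pr(\tau\notin I)\ge\Pr(\mathcal E)/4 .$$

Some fixed value of the parameters of $Y$ gives at least this average error. Q.E.D.

When $\delta$ is a constant, this proof draws every parameter from a fixed box. Under the assumptions of Theorem 4, the order $n^{-(\chi-1)/2}$ therefore cannot be improved by making the response equation random as well.

## 5 APPLICATION

The statements below concern random models and admissible neighborhoods of points of $\mathcal V$.

**The design of Kuroki and Cai.** Here $K$ is complete, so Case I and Theorem 4(a) give the exact exponent $k-1$. This holds even if some covariates are confounded, or are common effects of the candidates. It gives Pearl's count a probabilistic meaning for this design. With two instruments, as in their data example, the optimal length grows like $\alpha^{-1}$. With three it grows like $\alpha^{-1/2}$.

The zero covariances must be part of the test. Consider the graph with arrows $Z_j\to W$ for all $j$, the arrow $X\to Y$, and an unobserved parent of $W$, $X$ and $Y$. The covariance matrix of $(Z,Y)$ given $X$ is diagonal. Given $X$ and $W$, it is therefore a positive diagonal matrix minus a matrix of rank one, which is the form in their Theorem 2. Yet every candidate is invalid given $W$, and generically all give the same biased ratio.

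**Correlated candidates.** If the candidates form $g$ independent blocks, the exact exponent is $g-1$, whatever the block sizes. For $g=1$, which is the overidentification test alone, the exponent is zero for every $k$.

Suppose instead that the candidates lie along a line, as genetic markers do, and are correlated exactly when $|i-j|\le w$. Then $\mathrm{cl}(K)=\chi(K)=\lceil k/(w+1)\rceil$. The exponent $\lceil k/(w+1)\rceil-1$ is attained with arbitrary covariates, and is optimal for weak correlations.

**Designs without three independent candidates.** Assume exogenous covariates and weak correlations. If $K$ is a five-cycle, no three candidates are mutually independent, but the exact exponent is two, the same as for three independent instruments.

There are triangle-free graphs of arbitrarily large chromatic number (Mycielski, 1955). The exponent can thus be arbitrarily large although every mutually independent subset gives at most one. Deciding from $K$ whether the exponent is at most two is the three-coloring problem, which is NP-complete (Garey et al., 1976).

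## 6 CONCLUSION

We have bounded the probability that an IV test supports a wrong effect, uniformly over linear models with parentless confounders and random parameters. On admissible sets, the exponent $\chi(K)-1$ is attained when the covariates are exogenous or $\chi(K)=\mathrm{cl}(K)$. It is optimal for independent blocks and for weak correlations.

The scope of the guarantee matters. It is an error probability averaged over the parameters, and it does not hold at each parameter value separately. The restriction on unobserved variables cannot simply be dropped. If an unobserved mediator receives all the candidates and points to both $X$ and $Y$, independent candidates agree exactly on a wrong value, as Silva and Shimizu (2017) observed.

Three questions remain. With arbitrary covariates and $\mathrm{cl}(K)<\chi(K)$, our upper and lower bounds do not meet. For strongly correlated candidates which do not form blocks, inequality constraints might raise the exponent. Finally, the constant in Theorem 2 comes from a compactness argument, and numerical use of the intervals requires an explicit value.
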